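# Workload-Optimal Histograms on Dynamic Streams in Nearly Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram summarizes an array of $N$ numbers by $B$ constant pieces, and a workload says how much the error at each entry matters. Muthukrishnan, Strauss and Zheng showed how to maintain a $(1+\epsilon)$-approximate histogram for a stored workload, in one dimension and under square error. Under additive updates, their space and update time are unspecified polynomials in $B$, $1/\epsilon$ and logarithmic terms. They left higher dimensions open.

We determine the space needed under additive updates, up to polylogarithmic factors, in every fixed dimension and for $\ell_p$ error with any fixed rational $0<p\le2$. Beyond a read-only table of $O(N)$ words that does not depend on the data, our randomized algorithm keeps $\tilde O(B/\epsilon^2)$ bits and takes polylogarithmic time per update. It outputs a hierarchical histogram with at most $B$ buckets, whose error is within $1+\epsilon$ of the best such histogram. In one dimension every histogram is hierarchical.

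The time to build the histogram is polylogarithmic in $N$ for product workloads, which include all one-dimensional workloads. It is polynomial in $N$ for other workloads, or again polylogarithmic if $\tilde O(B)$ overlapping buckets are allowed. We also show that $B$-bucket output requires $\Omega(B/\epsilon^2)$ bits when $B\ge3$, $\epsilon$ is small and $N\ge\mathrm{poly}(B/\epsilon)$, even for the uniform workload on a line and without deletions.

## 1 Introduction

A histogram replaces an array by a function with few constant pieces. Database systems use histograms to estimate the answers to queries. Since some entries are queried far more often than others, the error should be weighted by the query workload.

Formally, let $\mathbf A$ be an integer array on the grid $[0,n)^d$, which has $N=n^d$ cells, with $|\mathbf A_i|\le M$ at all times. The workload assigns an integer weight $0\le w_i\le M$ to each cell. A *$B$-bucket histogram* $\mathbf H$ partitions the grid into at most $B\le N$ axis-parallel boxes and gives each box a height. Its error is
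$$E(\mathbf H)=\sum_i w_i|\mathbf A_i-\mathbf H_i|^p .$$
The histogram is *hierarchical* if its partition arises by repeatedly cutting a box in two, which is no restriction when $d=1$. In the *time-series* model the entries of $\mathbf A$ arrive in order. In the more general *dynamic* model, the stream consists of updates "add $v$ to $\mathbf A_i$". We write $\Lambda=\lceil\log_2(2NM/\epsilon)\rceil$, and $\tilde O$ hides powers of $\Lambda$.

For $d=1$ and the uniform workload, Jagadish et al. [13] gave an exact offline algorithm, and approximation schemes for time series are in [9, 10]. Gilbert et al. [7] treated the dynamic model for $p\in\{1,2\}$, with all costs $(B\Lambda/\epsilon)^{O(1)}$. Muthukrishnan, Strauss and Zheng [20, Theorems 16 and 18] obtained such bounds for arbitrary positive workloads, for $d=1$ and $p=2$, after storing the workload in $O(N)$ space. They showed that the workload must essentially be stored, and asked for an extension to higher dimensions. Chen, Indyk and Wagner [5] review this line of work and study weights determined by the support of the data.

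Work on streams in higher dimensions has concerned the uniform workload and square error. Thaper et al. [22] keep a dense random projection of $\mathbf A$. Such a sketch is small (see also [16]), but each update changes all of it. They extract $B$ buckets by exhaustive search, or a larger number of overlapping buckets in time polynomial in $N$. Muthukrishnan and Strauss [19] obtain $O(B)$ buckets in the plane with all costs $(B\Lambda/\epsilon)^{O(1)}$. Iterative recovery from a union of subspaces [2, 11] uses few measurements, but it relies on restricted isometries and loses a constant factor in the error.

Three questions remain. How much space does a workload-optimal histogram need? Can that space be achieved together with fast updates? Do the answers depend on the dimension or on the norm? Our contributions, for fixed $d$ and fixed rational $p\in(0,2]$, are these.

- (Stored $w$, dynamic $\mathbf A$.) We preprocess any workload in time $\tilde O(N)$ into a read-only table of $O(N)$ words. We then maintain a sketch of $\tilde O(B/\epsilon^2)$ bits in time $\Lambda^{O(1)}$ per update. From it we build, with high probability, a $(1+\epsilon)$-approximate hierarchical $B$-bucket histogram. A build takes time $(B\Lambda/\epsilon)^{O(1)}$ if $d=1$ or, more generally, if $w$ is a product of one-dimensional workloads. Otherwise it takes time $(N\Lambda/\epsilon)^{O(1)}$.

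- (Arbitrary $w$, overlapping buckets.) For every workload, the same sketch yields in time $(B\Lambda/\epsilon)^{O(1)}$ a representation by $O(B\Lambda)$ overlapping boxes with the same error bound.

- (Lower bound.) For $B\ge3$, small $\epsilon$ and $N\ge\mathrm{poly}(B/\epsilon)$, producing $B$ buckets requires $\Omega(B/\epsilon^2)$ bits. This holds already for $d=1$, the uniform workload and nonnegative updates.

To our knowledge, these are the first $(1+\epsilon)$-approximation algorithms for arbitrary workloads on dynamic streams with small space and polynomial build time when $d\ge2$ or $p\ne2$. We also know of no earlier histogram algorithm, even for $d=1$ and $p=2$, that was shown to combine nearly optimal space with polylogarithmic update time. Unlike the uniform-workload algorithms of [7, 19], ours uses its table even when the workload is uniform.

The method of [20] relies on orthogonal wavelets, which we cannot use for $p\ne2$ or for general weights in the plane. Instead we improve a current approximation in rounds. Each round estimates the error of every candidate by a sum of one term per cell, so that dynamic programming can minimize the estimate. The estimate telescopes over nested random subsets of cells, as in recursive sketching [12, 3] and multilevel Monte Carlo [8]. Improvement in rounds is familiar from [7, 2]. The main new step is a rule for stopping the telescoping sum at each cell, which makes the estimate accurate for all candidates at once in space $\tilde O(B/\epsilon^2)$.

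Section 2 collects the tools, and Section 3 gives the algorithm. Section 4 sharpens the logarithmic factors in the setting of [20]. Section 5 gives the lower bound, and Section 6 lists open problems. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Definitions

Constants may depend on $d$ and $p$. A word has $O(\Lambda)$ bits, and $0<\epsilon\le1$. The stream does not depend on the algorithm's random choices.

**Definition 1** *Weighted error: Let $D_i(a,b)=w_i|a-b|^p$ and $D(\mathbf X,\mathbf Y)=\sum_iD_i(\mathbf X_i,\mathbf Y_i)$, so that $E(\mathbf H)=D(\mathbf A,\mathbf H)$. Let $\mathrm{OPT}$ be the least error of a hierarchical $B$-bucket histogram.*

Since $|x|^{p/2}$ is subadditive, $\sqrt{D_i}$ satisfies the triangle inequality. By Minkowski's inequality, so does $\sqrt D$. In particular, if $\alpha=D_i(a,x)$ and $\beta=D_i(a,h)$, then
$$|\beta-D_i(x,h)|\le\alpha+2\sqrt{\alpha\beta}.\tag{1}$$

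**Definition 2** *Layers and product workloads: To add a layer to an array is to overwrite it with a constant on each of at most $B$ disjoint boxes. A $T$-layer histogram is obtained from the zero array by adding at most $T$ layers. A product workload has the form $w_i=w^1_{i_1}\cdots w^d_{i_d}$ with nonnegative factors.*

### 2.2 Lemmas from previous work

Let $z_{-K}$ denote the vector $z$ with its $K$ entries of largest magnitude set to zero.

**Lemma 3 ([15, 4])** *Fix a constant $c$. For all $N'$ and $K$ there is a random linear sketch $\Psi$ of vectors in $\mathbb Z^{N'}$, with integer counters, that uses $O(K\log N')$ words and $O(\log N')$ time per update. For any fixed $z$, one can compute from $\Psi z$, in time $K\log^{O(1)}N'$, a vector $\hat z$ with $O(K)$ nonzero entries such that, with probability at least $1-N'^{-c}$,*
$$\|z-\hat z\|_\infty\le\|z_{-K}\|_2/\sqrt K .$$

Here ExpanderSketch [15] lists $O(K)$ indices that include all entries above this bound, and CountSketch [4] estimates the listed entries. The next lemma is standard.

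**Lemma 4** *Let $k$ be even.*

1. *If $Z$ is a sum of $k$-wise independent variables in $[0,b]$ and $\mathbb EZ\le\mu$, then $\Pr[Z>2(\mu+kb)]\le2^{-k}$.*
2. *If the $\sigma_i$ are $k$-wise independent uniform signs and the $g_i$ are fixed, then $\Pr\big[|\sum\sigma_ig_i|>2(k\sum g_i^2)^{1/2}\big]\le2^{-k}$.*

## 3 Algorithm

During the stream we only maintain a linear sketch. A build runs in $T$ rounds, each using its own independent part of the sketch. A round starts with an approximation $\mathbf Y$ and an upper bound $U$ on its error. It subtracts the sketch of $\mathbf Y$, recovers the large residuals in each of a sequence of random subsets, and combines them into a score. Minimizing the score gives the next approximation, whose error exceeds the optimum by $O(\epsilon)(\mathrm{OPT}+U)$.

### 3.1 Notation and Basics

**Lemma 5** *Let $\Gamma=\lceil(196NM/\epsilon^2)^{1/p}\rceil$. Some hierarchical $B$-bucket histogram whose heights are multiples of $1/\Gamma$ in $[-M,M]$ has error at most $(1+\epsilon/3)\mathrm{OPT}$.*

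We multiply all updates, and $M$, by $\Gamma$. This changes $\Lambda$ by a constant factor. For the rest of this section, heights are integers in $[-M,M]$, and $E^*$ is the least error of a hierarchical $B$-bucket histogram with such heights. It suffices to achieve error $(1+\epsilon/3)E^*$. Note that either $E^*=0$ or $E^*\ge1$.

For a large enough even constant $c$, set
$$\eta=\frac1{\lceil216/\epsilon\rceil},\quad T=3\Lambda+1,\quad J=c\Lambda,\quad k=cB\Lambda,\quad\gamma=\frac\eta{32J},\quad m=\frac{8k}{\gamma^2}.$$
Let $a_i=\lceil w_i^{1/p}\rceil$, so that $w_i\le a_i^p\le4w_i$.

**Definition 6** *The sketch: Do the following independently for each of the $T$ rounds. Choose independent functions $\sigma_0,\dots,\sigma_{J-1}$, each assigning $k$-wise independent uniform signs to the cells. Let $S_0$ be the set of all cells, and let $S_{j+1}=\{i\in S_j:\sigma_j(i)=1\}$. For each level $0\le j<J$, keep an independent sketch $\Psi_j$ of the vector $(a_i\mathbf A_i\,1[i\in S_j])_i$, using Lemma 3 with $K=144m$ and $N'=2^\Lambda$.*

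Together, the counters form a linear image $\Phi\mathbf A$ of length $s=\Theta(TJm\Lambda)=O(B\Lambda^6/\epsilon^2)$.

**Lemma 7** *A table of $O(N)$ words, built from $w$ and the random seeds in time $\tilde O(N)$, lets us:*

- *maintain $\Phi\mathbf A$ in space $\tilde O(s)$ and worst-case time $\Lambda^{O(1)}$ per update;*
- *compute, for any box $Q$, its total weight in time $O(1)$ and $\Phi\mathbf 1_Q$ in time $\tilde O(s^d)$.*

### 3.2 Multilevel Scores

Fix a round. Let $\mathbf Y$ be an integer array with entries in $[-M,M]$, and let $U\ge\max\{1,E(\mathbf Y)\}$ be an integer. Both are fixed independently of this round's random choices. Put $\lambda_j=U/(2^jm)$.

**Lemma 8** *From $\Phi(\mathbf A-\mathbf Y)$ and $U$ we can compute, in time $\tilde O(m)$, the $O(m)$ nonzero entries of an array $\mathbf X^j-\mathbf Y$. The only random choices on which $\mathbf X^j$ depends are $\sigma_0,\dots,\sigma_{j-1}$ and $\Psi_j$. Except with probability $2^{-k}+2^{-c\Lambda}$, the numbers $\alpha_{ij}=D_i(\mathbf A_i,\mathbf X^j_i)$ satisfy*
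$$\alpha_{ij}\le\lambda_j\ \text{ for all } i\in S_j,\qquad\sum_{i\in S_j}\alpha_{ij}\le4U/2^j.\tag{2}$$

Deeper levels thus know fewer cells but know them more accurately. When we evaluate a proposed height $h$ at a cell, we stop descending once $h$ is so far from the current estimate that more accuracy would hardly change the cell's relative cost.

**Definition 9** *Score: For a cell $i$ and a height $h$, let $\ell$ be the first level $j$ such that $j=J-1$, or $i\notin S_{j+1}$, or $D_i(\mathbf X^j_i,h)>\lambda_j/\gamma^2$. Define*
$$F_i(h)=D_i(\mathbf X_i^0,h)+\sum_{j=1}^{\ell}2^j\Big(D_i(\mathbf X^j_i,h)-D_i(\mathbf X^{j-1}_i,h)\Big),\qquad F(\mathbf H)=\sum_iF_i(\mathbf H_i).$$

Since $p$ is rational, the tests defining $\ell$ can be made exactly. In the formula for $F_i$ we replace $|x|^p$ by a fixed rational approximation $f(x)\ge0$, with $f(0)=0$ and absolute error at most $\eta/(NM2^{J+2})$. This changes $F(\mathbf H)$ by at most $\eta/2$.

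Let $P$ be the set of cells at which some $\mathbf X^j$ differs from $\mathbf Y$. Then $|P|=O(Jm)$, and
$$F_i(h)=w_i\,f(\mathbf Y_i-h)\qquad\text{for } i\notin P.\tag{3}$$
Let $\mathcal C(\mathbf Y)$ be the set of arrays obtained by adding one layer to $\mathbf Y$. It contains every $B$-bucket histogram.

**Lemma 10** *With probability at least $1-2^{-\Lambda}/T$, every $\mathbf H\in\mathcal C(\mathbf Y)$ satisfies*
$$|F(\mathbf H)-E(\mathbf H)|\le\eta\,(E(\mathbf H)+U).$$

### 3.3 Histogram extracted from the score

We first restrict the heights. Let $V$ be the set of integers in $[-M,M]$ of the form $y\pm q$, where $y$ is a value of $\mathbf Y$ and the integer $q\ge0$ has at most $1+\lceil(2/p)\log_2(1/\eta)\rceil$ significant bits, followed by zeros. Each value of $\mathbf Y$ contributes $O(\Lambda/\epsilon^{2/p})$ elements to $V$.

**Lemma 11** *Some hierarchical $B$-bucket histogram $\mathbf H^\circ$ with heights in $V$ has $E(\mathbf H^\circ)\le E^*+4\eta(E^*+U)$.*

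**Lemma 12** *Let $\mathbf Y$ be a $T$-layer histogram. We can find $\mathbf Y'\in\mathcal C(\mathbf Y)$, and its score, such that $F(\mathbf Y')\le F(\mathbf H)$ for every hierarchical $B$-bucket $\mathbf H$ with heights in $V$. This can be done in each of the following ways.*

- *(a) For a product workload, in time $(B\Lambda/\epsilon)^{O(1)}$, with $\mathbf Y'$ a hierarchical $B$-bucket histogram.*
- *(b) For any workload, in time $(N\Lambda/\epsilon)^{O(1)}$, with $\mathbf Y'$ a hierarchical $B$-bucket histogram.*
- *(c) For any workload, in time $(B\Lambda/\epsilon)^{O(1)}$, with no further condition on $\mathbf Y'$.*

The score also supplies the error bound for the next round.

**Lemma 13** *Let $\bar E=(F(\mathbf Y')+\eta U)/(1-\eta)$. On the event of Lemma 10,*
$$E(\mathbf Y')\le\bar E\le E^*+9\eta(E^*+U).$$

### 3.4 Main Results, Stored Weights

**Theorem 14** *Fix $d\ge1$ and a rational $p\in(0,2]$. There is a randomized data structure that preprocesses any workload in time $\tilde O(N)$ into a read-only table of $O(N)$ words. It keeps $\tilde O(B/\epsilon^2)$ further bits and processes each update in time $\Lambda^{O(1)}$. At any given point of the stream it can build each of the following, with error at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1-1/N$.*

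- *(a) For a product workload, a hierarchical $B$-bucket histogram in time $(B\Lambda/\epsilon)^{O(1)}$. For $d=1$ this covers every workload, and the time is $\tilde O(B^3/\epsilon^{2+2/p})$.*
- *(b) For any workload, a hierarchical $B$-bucket histogram in time $(N\Lambda/\epsilon)^{O(1)}$.*
- *(c) For any workload, an $O(\Lambda)$-layer histogram in time $(B\Lambda/\epsilon)^{O(1)}$.*

*A build may use temporary space up to its running time.*

In the plane, every tiling by $B$ rectangles has a hierarchical refinement with at most $2B-1$ rectangles [1]. With $2B-1$ buckets, the theorem therefore also comes within $1+\epsilon$ of the best unrestricted $B$-bucket histogram for $d=2$.

## 4 Square Error on the Line

Theorem 14 spends time $\tilde O(N)$ on preprocessing, and $\tilde O(N)$ to read a time series, where [20] spends $O(N)$. In the setting of [20] these logarithmic losses can be removed. We use the weighted Haar basis of Matias and Urieli [17] and sketch the wavelet coefficients, as in [6]. The analysis adapts the usual one for keeping the largest estimated entries of a vector (see [21]).

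**Theorem 15** *Let $d=1$, $p=2$ and $N\ge2$, and let the weights be positive. After $O(N)$ preprocessing time, the guarantee of Theorem 14(a) can be met with $O(B\epsilon^{-2}\log^2N)$ words beyond the table, update time $O(\log^2N)$, and $\tilde O(B^3/\epsilon^4)$ arithmetic operations per build. A time series can be read deterministically in total time $O(N)$.*

## 5 Lower Bounds

The lower bound of [20] concerns the space for the workload. Ours concerns the space for the data, and it allows the algorithm free access to the workload and to its random bits.

**Theorem 16** *For each $p\in(0,2]$ there are constants $\epsilon_0,C>0$ with the following property. Let $d=1$, $B\ge3$, $\epsilon\le\epsilon_0$ and $N\ge(B/\epsilon)^C$, and let the workload be uniform. A one-pass algorithm that outputs a $B$-bucket histogram of error at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $99/100$ needs $\Omega(B/\epsilon^2)$ bits. This holds even if all updates are nonnegative and all entries are at most $1/\epsilon$.*

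The bound extends to any $d$ when $n\ge(B/\epsilon)^C$: use the product workload that is $1$ on one line of the grid and $0$ elsewhere. So the space in Theorem 14(a) and (b) is optimal up to powers of $\Lambda$.

For $p=2$ the proof adapts the lower bound of Price and Woodruff [21] for recovery with sparse output. That approach cannot suffice for all $p$, since for $p=1$ sparse recovery needs only $\tilde O(B/\epsilon)$ space. For $p<2$ we instead encode a Gap-Hamming instance [23] in the position of each bucket boundary.

## 6 Concluding Remarks

With the workload stored, and in the range of Theorem 16, the space needed for a $(1+\epsilon)$-approximate hierarchical histogram of a dynamic stream is $B/\epsilon^2$ up to polylogarithmic factors. This holds in each fixed dimension and for each fixed rational $p\in(0,2]$, and it is compatible with polylogarithmic update time.

We do not know whether $B$ disjoint buckets can be built in time $(B\Lambda/\epsilon)^{O(1)}$ for arbitrary workloads when $d\ge2$. We have not optimized the powers of $\Lambda$. Our lower bound covers neither time series nor outputs with extra buckets, and we claim no optimality for them. Workloads of range queries, also raised in [20], are not treated here.

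## A Appendix—Proofs

**Proof of Lemma 4.** The $k$th moments are the same as under full independence, so assume full independence. In the expansion of $Z^{l+1}$, the last index either equals one of the $l$ earlier indices or is new. Hence $\mathbb EZ^{l+1}\le(lb+\mu)\mathbb EZ^l$, and so $\mathbb EZ^k\le(\mu+kb)^k$. Khintchine's inequality gives $\mathbb E(\sum\sigma_ig_i)^k\le(k\sum g_i^2)^{k/2}$. Markov's inequality finishes both parts. ∎

**Proof of Lemma 5.** Take an optimal histogram, with heights in $[-M,M]$. If $\mathrm{OPT}=0$, its heights can be taken to be integers. Otherwise some bucket contains two cells of positive weight with different values, so $\mathrm{OPT}\ge2^{-p}\ge1/4$. Rounding the heights moves the histogram, as measured by $D$, by at most $NM\Gamma^{-p}\le(\epsilon/7)^2\mathrm{OPT}$. By the triangle inequality, the new error is at most $(1+\epsilon/7)^2\mathrm{OPT}\le(1+\epsilon/3)\mathrm{OPT}$. ∎

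**Proof of Lemma 7.** The table holds the numbers $a_i$ and the $d$-dimensional prefix sums of $w$. These give the weight of any box.

Let $\sigma_j(i)$ be determined by one bit of the value at $i$ of a random polynomial of degree less than $k$ over $\mathrm{GF}(2^\Lambda)$. Fast multipoint evaluation gives $k$ values in time $\tilde O(k)$, so any $q$ updates can be applied in time $\tilde O(q+k)$. As in [14], we collect updates in batches of $k$ and process each batch while the next one arrives. A build first applies the pending updates.

For $x\in\{0,\dots,n\}^d$, let $\Pi(x)$ be the sketch of the indicator of $\prod_r[0,x_r)$. It is zero if some coordinate of $x$ is zero. We store $\Pi(x)$ for every other $x$ that has a coordinate divisible by $s$. There are at most $dN/s$ such points, so this takes $O(N)$ words.

To compute the stored values for one axis, cut each line of cells parallel to that axis into pieces of length $s$, dropping a shorter last piece. Sketch each piece in time $\tilde O(s)$, and take $d$-dimensional prefix sums of these at most $N/s$ sketches. The total time is $\tilde O(N)$.

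Given any $x$, round each coordinate down to a multiple of $s$ to get $x'$. The box $\prod_r[x'_r,x_r)$ has fewer than $s^d$ cells, and we sketch it directly. By inclusion–exclusion, its sketch is $\Pi(x)$ plus a signed sum of $2^d-1$ values that are stored or zero. This gives $\Pi(x)$, and a second inclusion–exclusion gives $\Phi\mathbf 1_Q$. ∎

**Proof of Lemma 8.** Let $e_i=D_i(\mathbf A_i,\mathbf Y_i)$ and $Z=\sum_{i\in S_j}\min\{e_i,\lambda_j\}$. The events $i\in S_j$ are $k$-wise independent and have probability $2^{-j}$, so $\mathbb EZ\le m\lambda_j$. By Lemma 4, except with probability $2^{-k}$,
$$Z\le2(m+k)\lambda_j\le4m\lambda_j=4U/2^j .$$

By linearity we know $\Psi_jz$, where $z_i=a_i(\mathbf A_i-\mathbf Y_i)1[i\in S_j]$. Put $\theta=\lambda_j^{1/p}$. Since $|z_i|^p\le4e_i$ and $p\le2$,
$$\sum_i\min\{1,z_i^2/\theta^2\}\le\sum_i\min\{1,|z_i|^p/\lambda_j\}\le4Z/\lambda_j\le16m .$$
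So at most $16m$ entries of $z$ exceed $\theta$ in magnitude, and the squares of the others sum to at most $16m\theta^2$. Except with probability $2^{-c\Lambda}$, Lemma 3 gives $\|z-\hat z\|_\infty\le\theta/3$.

Set $\mathbf X^j_i=\mathbf Y_i+\hat z_i/a_i$ if $a_i>0$ and $|\hat z_i|>2\theta/3$. Otherwise set $\mathbf X^j_i=\mathbf Y_i$. Let $i\in S_j$. In the first case, $a_i|\mathbf A_i-\mathbf X^j_i|\le\theta/3\le|z_i|$. In the second, $a_i|\mathbf A_i-\mathbf X^j_i|=|z_i|\le\theta$. In both cases $\alpha_{ij}\le\min\{e_i,\lambda_j\}$, which gives (2). ∎

**Proof of Lemma 10.** We analyze the score with exact powers and account for $f$ at the end. Fix $\mathbf H$, and write
$$W=E(\mathbf H)+U,\qquad\beta_i=D_i(\mathbf A_i,\mathbf H_i),\qquad g_{ij}=\beta_i-D_i(\mathbf X^j_i,\mathbf H_i).$$
Let $R_0$ be the set of all cells, and define
$$C_j=\{i\in R_j:D_i(\mathbf X^j_i,\mathbf H_i)\le\lambda_j/\gamma^2\},\qquad R_{j+1}=C_j\cap S_{j+1}.$$
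For $j<J$, the set $R_j\subseteq S_j$ consists of the cells whose sum in Definition 9 reaches level $j$.

*The good events.* For each $j<J$, each of the following fails with probability at most $2^{-k}$:
$$\sum_{i\in S_j:\ \beta_i\le U/(k2^j)}\beta_i\le2W/2^j,\tag{4}$$
$$\Big|\sum_{i\in C_j}\sigma_j(i)g_{ij}\Big|\le2\Big(k\sum_{i\in C_j}g_{ij}^2\Big)^{1/2}.\tag{5}$$
For (4), the $\beta_i$ are not random, so Lemma 4(1) applies. For (5), condition on $\sigma_0,\dots,\sigma_{j-1}$ and $\Psi_0,\dots,\Psi_j$. This fixes $C_j$ and the $g_{ij}$ without affecting $\sigma_j$, so Lemma 4(2) applies.

We have $|\mathcal C(\mathbf Y)|\le(N^2(2M+1)+1)^B=2^{O(B\Lambda)}$. Assume that $S_J=\emptyset$, that (2) holds at every level, and that (4) and (5) hold at every level for every $\mathbf H\in\mathcal C(\mathbf Y)$. For large $c$, the probability that any of this fails is at most
$$N2^{-J}+J(2^{-k}+2^{-c\Lambda})+2J\,|\mathcal C(\mathbf Y)|\,2^{-k}\le2^{-\Lambda}/T.$$

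*Splitting the error by level.* By Definition 9,
$$F(\mathbf H)-E(\mathbf H)=-\sum_{i\in R_0}g_{i0}+\sum_{j=1}^{J-1}2^j\sum_{i\in R_j}(g_{i,j-1}-g_{ij}).$$
Now $R_J=\emptyset$, and $2\cdot1[i\in R_{j+1}]=1+\sigma_j(i)$ for $i\in C_j$. Collecting the terms in $g_{ij}$ gives
$$F(\mathbf H)-E(\mathbf H)=\sum_{j=0}^{J-1}2^j\Big(\sum_{i\in C_j}\sigma_j(i)g_{ij}-\sum_{i\in R_j\setminus C_j}g_{ij}\Big).\tag{6}$$

*The cells that reach a level.* If $j\ge1$ and $i\in R_j$, then $i\in C_{j-1}$. By (2) and the triangle inequality, $\sqrt{\beta_i}\le(1+1/\gamma)\sqrt{\lambda_{j-1}}$. Thus $\beta_i\le8\lambda_j/\gamma^2=U/(k2^j)$, and (4) gives
$$\sum_{i\in R_j}\beta_i\le2W/2^j.\tag{7}$$
This also holds for $j=0$.

*The cells that stop.* If $i\in R_j\setminus C_j$, then $\sqrt{\beta_i}\ge(1/\gamma-1)\sqrt{\lambda_j}\ge\sqrt{\alpha_{ij}}/(2\gamma)$. By (1), $|g_{ij}|\le(4\gamma^2+4\gamma)\beta_i\le6\gamma\beta_i$. By (7), these cells contribute at most $12\gamma W$ in absolute value to level $j$ of (6).

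*The other cells.* For $i\in C_j$, inequalities (1) and (2) and Cauchy–Schwarz give
$$g_{ij}^2\le\alpha_{ij}\big(\sqrt{\alpha_{ij}}+2\sqrt{\beta_i}\big)^2\le5\lambda_j(\alpha_{ij}+\beta_i).$$
By (2) and (7), $\sum_{i\in C_j}g_{ij}^2\le30\lambda_jW/2^j\le30W^2/(4^jm)$. By (5), these cells contribute at most $2W\sqrt{30k/m}\le4\gamma W$ in absolute value.

Summing over the levels bounds (6) by $16J\gamma W=\eta W/2$ in absolute value. Using $f$ adds at most $\eta/2\le\eta W/2$. ∎

**Proof of Lemma 11.** Let $\mathbf H^*$ have error $E^*$. For each of its heights $h$, let $y$ be the nearest value of $\mathbf Y$. Move $h$ toward $y$ by truncating $|h-y|$ to the allowed number of significant bits. The new height lies in $V$, and it differs from $h$ by at most $\eta^{2/p}|h-y|\le\eta^{2/p}|h-\mathbf Y_i|$ for every cell $i$. The resulting $\mathbf H^\circ$ therefore has $D(\mathbf H^*,\mathbf H^\circ)\le\eta^2D(\mathbf H^*,\mathbf Y)$. Two uses of the triangle inequality give
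$$E(\mathbf H^\circ)\le\Big(\sqrt{E^*}+\eta\big(\sqrt{E^*}+\sqrt U\big)\Big)^2\le E^*+(3\eta+2\eta^2)(E^*+U),$$
and $3\eta+2\eta^2\le4\eta$. ∎

**Proof of Lemma 12.** Cut each axis at the faces of the boxes that define $\mathbf Y$, and on both sides of the coordinate of each cell of $P$. Each axis then has $O(TB+|P|)$ *segments*. Call a product of segments a *tile*, and call a box *aligned* if it is a union of tiles. The array $\mathbf Y$ is constant on each tile, and a tile that meets $P$ is a single cell. By (3) and Lemma 7, we can sum $F_i(h)$ over a tile without visiting its cells.

Given a cost $L(Q)$ for each aligned box $Q$, the dynamic program of [18] finds the cheapest hierarchical partition into at most $B$ aligned boxes. It computes
$$G(Q,b)=\min\Big\{L(Q),\ \min\big(G(Q_1,b_1)+G(Q_2,b-b_1)\big)\Big\},$$
where the inner minimum is over $1\le b_1<b$ and over the cuts of $Q$ into aligned boxes $Q_1,Q_2$. The time is polynomial in $B$ and the number of segments.

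Let $\mathbf H$ be hierarchical with at most $B$ buckets and heights in $V$. Choose one representative coordinate in each segment, and let $\rho$ replace each coordinate of a cell by its representative. The map $\rho$ is nondecreasing on each axis, constant on tiles, and fixes every cell of $P$. So the nonempty preimages of the buckets of $\mathbf H$ form a hierarchical partition into at most $B$ aligned boxes.

(a) Use $L(Q)=\min_{h\in V}\sum_{i\in Q}F_i(h)$. For the analysis, choose the representatives independently, with probabilities proportional to the factor of $w$ on their axis. If that factor vanishes on a segment, choose arbitrarily. On a tile of positive weight, the value of $\rho$ is then a cell chosen with probability proportional to $w_i$. By (3), $\mathbb EF(\mathbf H\circ\rho)=F(\mathbf H)$. Hence some histogram considered by the dynamic program has score at most $F(\mathbf H)$.

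(b) Use the same $L$, but make every coordinate its own segment. Then all boxes are aligned.

(c) For a box $Q$, let $Q^P$ be the smallest box containing $Q\cap P$. It is aligned or empty. Let $L(Q)$ be the least score on $Q$ of an array that equals some $h\in V$ on $Q^P$ and equals $\mathbf Y$ on the rest of $Q$. Every solution of the dynamic program then adds one layer to $\mathbf Y$.

Take any representatives. A bucket $Q$ of $\mathbf H$ and its preimage contain the same cells of $P$, so $(\rho^{-1}Q)^P=Q^P\subseteq Q$. The dynamic program therefore considers an array that equals $\mathbf H$ on $P$ and equals $\mathbf H_i$ or $\mathbf Y_i$ at every other cell. Outside $P$ we have $F_i(\mathbf Y_i)=0\le F_i(\mathbf H_i)$ by (3). So this array has score at most $F(\mathbf H)$. ∎

**Proof of Lemma 13.** Applied to $\mathbf Y'$, Lemma 10 gives $(1-\eta)E(\mathbf Y')\le F(\mathbf Y')+\eta U$, which is the first inequality. Let $W=E^*+U$. By Lemmas 12, 10 and 11,
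$$F(\mathbf Y')\le F(\mathbf H^\circ)\le(1+\eta)(E^*+4\eta W)+\eta U\le E^*+6\eta W.$$
Hence $\bar E\le(E^*+7\eta W)/(1-\eta)\le E^*+9\eta W$, since $\eta\le1/9$. ∎

**Proof of Theorem 14.** Lemma 7 gives the preprocessing, space and update bounds.

To build, start with $\mathbf Y=0$ and $U_0=NM^3\ge E(0)$. In each round, compute $\Phi\mathbf Y$, apply Lemma 8 at every level, and apply the desired variant of Lemma 12. Continue with $\mathbf Y'$ and the bound $\max\{1,\lceil\bar E\rceil\}$. The input to a round depends only on the data and on earlier rounds. By Lemma 13, the bound stays valid as long as the event of Lemma 10 holds. So that event holds in all $T$ rounds with probability at least $1-2^{-\Lambda}\ge1-1/N$.

In that case the bounds satisfy $U_{t+1}\le2E^*+1+U_t/2$, and so $U_t\le4E^*+2+2^{-t}U_0$. Since $U_0\le2^{3\Lambda}$, the last round starts with $U\le4E^*+3$. Its output has error at most $E^*+9\eta(5E^*+3)$.

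- If $E^*\ge1$, this is at most $(1+72\eta)E^*\le(1+\epsilon/3)E^*$.
- If $E^*=0$, it is less than $1$. The error is then zero, because weights, data and heights are integers.

Undoing the scaling and using Lemma 5 gives the factor $(1+\epsilon/3)^2\le1+\epsilon$.

The faces of the boxes of $\mathbf Y$ split the grid into at most $(2TB+1)^d$ boxes on which $\mathbf Y$ is constant. So Lemma 7 computes $\Phi\mathbf Y$ in time $(B\Lambda/\epsilon)^{O(1)}$, and Lemma 12 gives the general time bounds.

In (a) with $d=1$, the array $\mathbf Y$ has at most $B$ buckets. Then $\Phi\mathbf Y$ takes time $\tilde O(Bs)$, there are $\tilde O(B/\epsilon^2)$ segments, and $|V|=\tilde O(B/\epsilon^{2/p})$. We can minimize the score from left to right, with one state for each segment, number of buckets used and current height. A state either continues the current bucket or opens a new one after the best previous state with one bucket fewer. Each state takes time $\tilde O(1)$, for a total of $\tilde O(B^3/\epsilon^{2+2/p})$. ∎

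**Proof of Theorem 15.** Store the prefix sums of $w$. Norms and inner products of arrays are weighted by $w$.

Halve $[0,N)$ recursively. For an internal node $v$ with halves $L$ and $R$, let $\psi_v=w(R)\mathbf 1_L-w(L)\mathbf 1_R$. These vectors and the all-ones vector form an orthogonal basis. An array that is constant on the interval of $v$ is orthogonal to $\psi_v$. So a $B$-bucket histogram has at most $q=B\lceil\log_2N\rceil$ nonzero coefficients.

Let $\nu_v$ be the power of two in $[\|\psi_v\|,2\|\psi_v\|)$, and let $z_v=\langle\mathbf A,\psi_v\rangle/\nu_v$. After a common scaling, the $z_v$ are integers of $O(\Lambda)$ bits. An update changes $O(\log N)$ of them. By Parseval's identity, $\|z_{-q}\|_2^2\le\mathrm{OPT}$.

Sketch $z$ by Lemma 3 with $N'=N$ and $K=q\lceil18/\epsilon\rceil^2$. To build, form $\mathbf X=\sum_v\hat z_v\nu_v\psi_v/\|\psi_v\|^2$. In the normalized basis, each coefficient of $\mathbf A-\mathbf X$ has magnitude at most $2\sqrt{\mathrm{OPT}/K}$.

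Output the best $B$-bucket histogram $\mathbf H$ for $\mathbf X$. The array $\mathbf X$ has $O(K)$ constant pieces. By the averaging argument of Lemma 12(a), only their endpoints are needed as boundaries, so the dynamic program of [13] takes $O(K^2B)$ operations.

Let $\mathbf H^*$ be optimal for $\mathbf A$, and put $a=\|\mathbf A-\mathbf H\|$ and $b=\sqrt{\mathrm{OPT}}$. The array $\mathbf H^*-\mathbf H$ has at most $2q$ nonzero coefficients and norm at most $a+b$. Hence
$$a^2-b^2=\|\mathbf X-\mathbf H\|^2-\|\mathbf X-\mathbf H^*\|^2+2\langle\mathbf A-\mathbf X,\mathbf H^*-\mathbf H\rangle\le4\sqrt{2q/K}\;b(a+b)\le\tfrac\epsilon3\,b(a+b).$$
So $a\le(1+\epsilon/3)b$, and $a^2\le(1+\epsilon)\mathrm{OPT}$.

For a time series, proceed as in [9]. Compute the $z_v$ bottom-up with a stack, and keep the $2K$ largest in magnitude, using a buffer and linear-time selection. This takes time $O(N)$. Every discarded entry has magnitude at most $\|z_{-K}\|_2/\sqrt K$, so the same analysis applies. ∎

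The lower bound uses the following standard kind of entropy estimate.

**Lemma 17** *Let $x_1,\dots,x_K\in\{\pm1\}^t$ be independent and uniform, and let $Z$ be an $S$-bit message computed from $x$ and public random bits. Let $y=(y_1,\dots,y_K)$ be independent of $x$ and these bits, with $\mathbb E\,y_by_b^{\top}=I$. If each $g_b\in[-1,1]$ is a function of $Z$, $y$ and the public bits, then*
$$\mathbb E\sum_bg_b\langle x_b,y_b\rangle\le\sqrt{2KS}.$$

**Proof.** Fix the public bits and let $\mu=\mathbb E[x\mid Z]$. A sign with mean $u$ has entropy at most $1-u^2/2$. By subadditivity, the entropy of $x$ given $Z$ is at most $Kt-\mathbb E\|\mu\|^2/2$. It is also at least $Kt-S$, so $\mathbb E\|\mu\|^2\le2S$. By independence,
$$\mathbb E\,g_b\langle x_b,y_b\rangle=\mathbb E\,g_b\langle\mu_b,y_b\rangle\le(\mathbb E\|\mu_b\|^2)^{1/2}.$$
Sum over $b$ and apply Cauchy–Schwarz. ∎

**Proof of Theorem 16.** Alice holds $x$, feeds an array to the algorithm, and sends its $S$-bit state to Bob. Bob holds $y$, adds a second array, and computes $g$ from the output. All entries of both arrays will be at least $-2$. Adding a constant to $\mathbf A$ does not change the problem, so each player can add $2$ everywhere to make the updates nonnegative. We ignore this shift.

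*The case $p=2$.* Let $r=\lfloor(B-1)/2\rfloor$, $K=2r$, $h=\lfloor1/(80\epsilon)\rfloor$, $t=h^2$ and $G=(Kh+2)^2$. We may assume $h\ge160$.

Alice writes $K$ blocks, the $b$th being $(x_{b1},-x_{b1},\dots,x_{bt},-x_{bt})$. She puts at least $2G$ zeros before, between and after the blocks. Bob picks independent uniform indices $j_b$ and adds $h$ to the cell holding $\tau_b=x_{bj_b}$. Call that cell a *spike*. Let $y_b$ be $h$ times the $j_b$th unit vector, so that $\langle x_b,y_b\rangle=h\tau_b$. Bob sets $g_b=1$ if spike $b$ is a bucket by itself, and $g_b=0$ otherwise.

With the best heights, a partition has error $\|\mathbf A\|^2$ minus the sum over its buckets $I$ of the *gains* $(\sum_{i\in I}\mathbf A_i)^2/|I|$. Alice's entries sum to at most $2$ in magnitude on any interval. So a bucket gains at most $4$ if it has no spike or is longer than $G$.

Each remaining bucket has exactly one spike. No two of these buckets are adjacent, and none is first or last, so there are at most $r$ of them. Such a bucket gains $h^2+1+2h\tau_b$ if it is a single cell, and at most $(h+2)^2/2\le h^2$ otherwise. Since $B\le4r$, the output gains at most
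$$r(h^2+1)+2h\sum_bg_b\tau_b+16r.$$

Let $\Delta=\sum_{l=1}^r\max\{\tau_{2l-1},\tau_{2l}\}$, which has mean $r/2$. Isolating the larger spike of each pair uses $2r+1\le B$ buckets and gains at least $r(h^2+1)+2h\Delta$. Also $\mathrm{OPT}\le\|\mathbf A\|^2\le8rh^2$. When the algorithm succeeds, therefore,
$$\sum_bg_b\tau_b\ge\Delta-8r/h-4\epsilon rh\ge\Delta-r/10.$$
When it fails, the sum is still at least $\Delta-3r$. Its mean is thus at least $r/2-r/10-3r/100\ge r/3$. Lemma 17 gives $hr/3\le2\sqrt{rS}$, so $S\ge rh^2/36=\Omega(B/\epsilon^2)$.

*The case $p<2$.* Let $\kappa=2^{p+1}+1-3^p$. This is positive, because $2(2/3)^p+(1/3)^p$ is strictly decreasing in $p$ and equals $1$ at $p=2$. Let $K=B-1$ and $t=\lfloor(\kappa/(1440\epsilon))^2\rfloor$. Bob's vectors $y_b\in\{\pm1\}^t$ are independent and uniform. Write $u_b=\langle x_b,y_b\rangle$.

The array has $B$ constant *runs*, numbered $0,\dots,K$. Run $b$ has value $(-1)^b$ and length at least $G$, where $G$ is chosen below. Between runs $b-1$ and $b$ lies block $b$, which consists of $t$ copies of a pattern of $4t$ cells. For each $l\le t$, with $a=(1+x_{bl})/2$ and $e=(1+y_{bl})/2$, the pattern contains the four values
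$$(-1)^b\cdot(a+e,\ \ 2-a-e,\ \ -a-1+e,\ \ a-1-e).$$
Bob supplies the terms in $e$, and Alice supplies everything else.

Apart from the factor $(-1)^b$ and the order, these values are $0,2,-1,-1$ if $x_{bl}=y_{bl}$, and $1,1,0,-2$ otherwise. The odd function $|z+1|^p-|z-1|^p$ therefore sums over them to $-\kappa x_{bl}y_{bl}$. So, for some $c_b$, the pattern costs $c_b-\kappa u_b/2$ at the height of the run on its left, and $c_b+\kappa u_b/2$ at the height of the run on its right. Both costs lie in $[0,36t]$. Attaching each block to its cheaper side shows that
$$\mathrm{OPT}\le t\sum_b(c_b-\kappa|u_b|/2)\le36Kt^2.\tag{8}$$

Suppose the algorithm succeeds, so that its error is at most $72Kt^2$. For each run, select a bucket that contains at least $G/B$ of its cells. The height of this bucket is within $\xi=(72BKt^2/G)^{1/p}$ of the value of the run. Take $G=(B/\epsilon)^{O(1)}$ so large that $28Kt^2\xi^{p/2}\le1$. Then $\xi<1$, so consecutive runs select different buckets. Since buckets are intervals, the selected buckets are all $B$ buckets, in order.

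Each block is therefore covered by the buckets of its two neighboring runs. Bob sets $g_b=2\phi_b-1$, where $\phi_b$ is the fraction of block $b$ that lies in the first $b$ buckets of the output. This is defined whether or not the algorithm succeeds.

Move each height to the value of its run. By (1), this changes the cost of a block cell by at most $7\xi^{p/2}$, and so changes the total cost of the blocks by at most $1$. At most one copy of the pattern in a block is split, so block $b$ now costs at least $t(c_b-\kappa g_bu_b/2)-36t$. Comparing with (8) gives
$$\sum_b(|u_b|-g_bu_b)\le\frac{2K}\kappa(36\epsilon t+37)\le\frac{K\sqrt t}{10},$$
provided $\epsilon_0$ is small enough.

Since $\mathbb Eu_b^2=t$ and $\mathbb Eu_b^4\le3t^2$, Hölder's inequality gives $\mathbb E|u_b|\ge\sqrt{t/3}$. On failure, $|u_b|-g_bu_b\le2|u_b|$, and Cauchy–Schwarz gives $\mathbb E\big[|u_b|\,1_{\text{failure}}\big]\le\sqrt t/10$. Hence
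$$\mathbb E\sum_bg_bu_b\ge K\sqrt t\,\Big(\frac1{\sqrt3}-\frac1{10}-\frac2{10}\Big)\ge\frac{K\sqrt t}4.$$
Lemma 17 gives $S\ge Kt/32=\Omega(B/\epsilon^2)$.

Both constructions use $(B/\epsilon)^{O(1)}$ cells. For larger $N$, lengthen the final constant stretch. ∎
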